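\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\ve}{\boldsymbol}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\rk}{\operatorname{rank}}

\begin{document}

\title{From Integrality Gaps to Distances\\ in Knapsack Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The integrality gap of an integer knapsack problem is commonly estimated by the
$\ell_\infty$-distance from a vertex of the knapsack polyhedron to the nearest
feasible lattice point. We ask how much this estimate loses. For one right-hand
side the loss can be linear in the dimension $n$. For the maximum over all
right-hand sides we prove a converse: up to an additive constant, the normalised
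integer programming gap determines the vertex distance within a factor
$O(\log^{5/2}n)$. For bounded polyhedra the factor $2$ suffices, whereas unbounded
polyhedra require a factor of order at least $\sqrt{\log n}$. The main step shows
that every lattice covering of $\Z^n$ by a simplex yields a covering by a box
inscribed in a polylogarithmic dilate of that simplex.
\end{abstract}

\section{Introduction}

Let ${\ve a}$ be a vector with
\begin{equation}\label{cond}
{\ve a}\in\Z^n,\quad n\ge2,\quad a_1\cdots a_n\neq0,\quad \gcd(a_1,\ldots,a_n)=1,
\end{equation}
and for $b\in\Z$ let $P({\ve a},b)=\{{\ve x}\in\R^n_{\ge0}:{\ve a}^T{\ve x}=b\}$.
We consider only those $b$ for which this {\em knapsack polyhedron} contains an
integer point. Its {\em vertex distance} is
\[
d({\ve a},b)=\max_{\ve v}\min_{{\ve z}\in P({\ve a},b)\cap\Z^n}\|{\ve v}-{\ve z}\|_\infty ,
\]
where ${\ve v}$ runs over the vertices. If ${\ve c}^T{\ve x}$ is bounded from below
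on $P({\ve a},b)$, the {\em integrality gap} $IG({\ve c},{\ve a},b)$ is its minimum
over $P({\ve a},b)\cap\Z^n$ less its minimum over $P({\ve a},b)$. Taking the
supremum over all such nonzero ${\ve c}\in\Q^n$, we put
\[
\gamma({\ve a},b)=\sup_{\ve c}\frac{IG({\ve c},{\ve a},b)}{\|{\ve c}\|_1}\,.
\]

Aliev, Henk and Oertel \cite{AHO} proved the optimal bound
$d({\ve a},b)\le\|{\ve a}\|_\infty-1$ and a much smaller bound for typical
${\ve a}$. They passed from these to integrality gaps through the inequality
\begin{equation}\label{basic}
\gamma({\ve a},b)\le d({\ve a},b)\,.
\end{equation}
Estimating gaps by distances goes back to Cook et al.\ \cite{Cook}. The distance
bounds have since been refined in many ways, see \cite{EW,ACHW,AAJO}, and Kuhlmann
and Xu \cite{KX} recently found sharp bounds, in every $\ell_p$-norm, for the
distance to an optimal knapsack solution.

This paper asks whether (\ref{basic}) can be reversed. The number
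$\gamma({\ve a},b)$ is the largest distance from a vertex to the integer hull
(Lemma \ref{hull}). So the question is whether a lattice point must be close to each
vertex when a convex combination of lattice points is. For a single right-hand side
the answer is essentially no.

\begin{proposition}\label{single}
If ${\ve a}\in\Z^n_{>0}$ satisfies (\ref{cond}), then
$d({\ve a},b)\le n\,\gamma({\ve a},b)$. For any $n\ge2$ and $\epsilon>0$ there are
such ${\ve a}$ and $b$ with $d({\ve a},b)>(n-1-\epsilon)\gamma({\ve a},b)$.
\end{proposition}

The results of \cite{AHO}, however, concern the maximum over $b$. Set
\[
D({\ve a})=\max_b d({\ve a},b),\qquad
G({\ve a})=\sup_b\gamma({\ve a},b)=\sup_{\ve c}\frac{\gap({\ve c},{\ve a})}{\|{\ve c}\|_1}\,,
\]
where $\gap({\ve c},{\ve a})=\max_b IG({\ve c},{\ve a},b)$ is the {\em integer
programming gap} of Ho\c{s}ten and Sturmfels \cite{HS}. Then
$G({\ve a})\le D({\ve a})$, and comparing norms gives
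$D({\ve a})\le n(G({\ve a})+1)$. We know of no better earlier bound in this
direction. Our main result replaces $n$ by a power of $\log n$ and shows that some
power is needed. Throughout, $f\ll g$ means $f\le Cg$ with an {\em absolute}
constant $C$.

\begin{theorem}\label{main}\hfill
\begin{itemize}
\item[(i)] If ${\ve a}$ satisfies (\ref{cond}), then
\[
D({\ve a})\ll (G({\ve a})+1)\log^{5/2}n\,.
\]
\item[(ii)] For all integers $q\ge1$ and $n\ge10$ there is a vector ${\ve a}$
satisfying (\ref{cond}) with
\[
G({\ve a})\le q\quad\text{and}\quad D({\ve a})\ge(1-o(1))\,q\sqrt{\log_2n}\,,
\]
where $o(1)\to0$ as $n\to\infty$, uniformly in $q$.
\end{itemize}
\end{theorem}

Thus every upper bound for the integer programming gap that is valid for all cost
vectors is, up to logarithms, a bound for the vertex distance. On the other hand,
there are knapsacks with $IG({\ve c},{\ve a},b)\le\|{\ve c}\|_1$ for all ${\ve c}$
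and $b$ whose vertex distance is arbitrarily large. The summand $1$ in (i) cannot
be dropped: for ${\ve a}=(2,1,\ldots,1,-1,\ldots,-1)^T$, with equally many entries
$1$ and $-1$, we have $G({\ve a})\le1/(n-1)$ and $D({\ve a})=1$. We do not determine
the optimal exponent of $\log n$, which by Theorem \ref{main} lies between $1/2$
and $5/2$.

The examples in (ii) necessarily have entries of both signs. For bounded polyhedra
the dimension plays no role, and both quantities can be read off from the
{\em Frobenius number} $g({\ve a})$, the largest integer that is not a nonnegative
integer combination of the $a_i$. For $0<a_1\le\cdots\le a_n$ put
\[
\kappa({\ve a})=\max\left\{\frac{g({\ve a})+a_1}{a_1},\
\max_{1\le i<n}\frac{a_{i+1}-a_1}{a_1+\cdots+a_i}\right\}.
\]

\begin{theorem}\label{bounded}\hfill
\begin{itemize}
\item[(i)] If ${\ve a}$ satisfies (\ref{cond}) and $0<a_1\le\cdots\le a_n$, then
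\[
\kappa({\ve a})\le G({\ve a})\le D({\ve a})\le2\kappa({\ve a})+1\,.
\]
\item[(ii)] For every integer $k\ge1$ there is such a vector with
$\kappa({\ve a})=k+2/3$ and $G({\ve a})\ge2k$.
\end{itemize}
\end{theorem}

When no entry is a nonnegative integer combination of the others, the upper bound
in (i) already follows from the estimate $D({\ve a})\le(g({\ve a})+a_n)/a_1$ of
\cite{AHO}. The second term of $\kappa({\ve a})$ accounts for the remaining vectors.

For unbounded polyhedra we use discrete coverings. Let $\Lambda\subset\Z^n$ be a
lattice of rank $n$. We say that $K+\Lambda$ {\em covers} $\Z^n$ if
$\Z^n\subset K+\Lambda$. For ${\ve r}\in\Z^n_{\ge0}$ let
$B({\ve r})=[0,r_1]\times\cdots\times[0,r_n]$.

\begin{theorem}\label{box}
Let $n\ge2$ and let $X$ be a random vector with finitely many values in
$\Z^n_{\ge0}$ whose class in $\Z^n/\Lambda$ is uniformly distributed. Put
${\ve p}=\E X$. Then for any ${\ve c}\in\R^n_{\ge0}$ there is
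${\ve r}\in\Z^n_{\ge0}$ such that $B({\ve r})+\Lambda$ covers $\Z^n$,
\[
{\ve c}^T{\ve r}\ll{\ve c}^T{\ve p}\,\log^{5/2}n
\quad\text{and}\quad r_i\ll(p_i+1)\log^{5/2}n\quad(1\le i\le n)\,.
\]
\end{theorem}

Most of the $p_i$ may be far smaller than $1$. The first inequality then forces
most of the $r_i$ to vanish, so a small set of coordinates has to be selected. For
this reason volume estimates for coverings of $\R^n$, such as the subspace flatness
theorem \cite{RR}, do not apply directly.

Let $S^n=\{{\ve x}\in\R^n_{\ge0}:x_1+\cdots+x_n\le1\}$. In \cite[Section 2]{AHO} a
dilate of $S^n$ is shown to cover $\Z^n$ by inscribing a covering box in it. The
next corollary says that this method never loses much.

\begin{corollary}\label{simplex}\hfill
\begin{itemize}
\item[(i)] If $n\ge2$ and $hS^n+\Lambda$ covers $\Z^n$, then there are
$h'\ll h\log^{5/2}n$ and a box $B({\ve r})\subset h'S^n$ such that
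$B({\ve r})+\Lambda$ covers $\Z^n$.
\item[(ii)] For each $n$ there is a lattice $\Lambda$ for which $h=1$ is admissible
and every such $h'$ is at least $\log_2(n+1)$.
\end{itemize}
\end{corollary}

Coverings by simplices correspond to additive bases (see \cite{KT}). In that
language, if every element of a finite abelian group is a sum of at most $h$ terms
from an $n$-element set, then a single sequence of $O(h\log^{5/2}n)$ terms from the
set has every group element as a subsum. The trivial bound is $hn$, and the theorem
of Erd\H{o}s and R\'enyi \cite{ER} on random subset sums gives $O(h^2\log n)$.

Theorem \ref{box} also applies to Gomory's group relaxations of integer programs
with any number of equations. For ${\ve l}\in\Q^n_{\ge0}$ the {\em lattice
programming gap} \cite{HS,lpg} is
\[
\gap(\Lambda,{\ve l})=\max_{{\ve y}\in\Z^n}
\min\{{\ve l}^T{\ve x}:{\ve x}\in({\ve y}+\Lambda)\cap\Z^n_{\ge0}\}\,.
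\]
Let $G(\Lambda)=\sup_{{\ve l}\ne{\ve 0}}\gap(\Lambda,{\ve l})/\|{\ve l}\|_1$, and let
$D(\Lambda)$ be the least $R$ such that $[0,R]^n+\Lambda$ covers $\Z^n$.

\begin{corollary}\label{group}
For $n\ge2$ we have $G(\Lambda)\le D(\Lambda)\ll(G(\Lambda)+1)\log^{5/2}n$.
\end{corollary}

The proof of Theorem \ref{box} builds a linear map, one row at a time, under which
a coordinate section of $\Lambda$ has no projection of large determinant. Progress
is guaranteed by a counting argument based on Maurey's empirical method
\cite{Pisier}. The box then comes from the covering bound for stable lattices due
to Regev and Stephens-Davidowitz \cite{RSD} and the slicing theorem of Klartag and
Lehec \cite{KL}.

\section{Integer hulls and fine lattices}\label{tools}

Inequalities between vectors are coordinatewise, ${\ve 1}$ is the all-ones vector,
$|\cdot|$ is the Euclidean norm and $\log$ is the natural logarithm. Let
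$P_I({\ve a},b)$ be the convex hull of $P({\ve a},b)\cap\Z^n$.

\begin{lemma}\label{hull}
$\gamma({\ve a},b)=\max_{\ve v}\min_{{\ve y}\in P_I({\ve a},b)}\|{\ve v}-{\ve y}\|_\infty$,
where ${\ve v}$ runs over the vertices of $P({\ve a},b)$.
\end{lemma}

\begin{proof}
If the vertex ${\ve v}$ minimises ${\ve c}^T{\ve x}$ on $P({\ve a},b)$, then
$IG({\ve c},{\ve a},b)\le{\ve c}^T({\ve y}-{\ve v})$ for all
${\ve y}\in P_I({\ve a},b)$. This gives one inequality.

For the other, recall that $P_I({\ve a},b)$ is a rational polyhedron with the same
recession cone as $P({\ve a},b)$ \cite[Chapter 16]{Schrijver}. Suppose that a vertex
${\ve v}$ has distance $\delta>0$ from it. By linear programming duality there is a
rational ${\ve c}$ with $\|{\ve c}\|_1=1$ and
${\ve c}^T{\ve y}\ge{\ve c}^T{\ve v}+\delta$ on $P_I({\ve a},b)$. Then
${\ve c}^T{\ve x}$ is bounded from below on $P({\ve a},b)$, and
$IG({\ve c},{\ve a},b)\ge\delta$. \qed
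\end{proof}

Sublattices may have any rank, and $\det\{{\ve 0}\}=1$. A sublattice $\cM$ of $\cL$
is {\em primitive} if $\cM=\cL\cap\operatorname{span}\cM$. In that case $\cL/\cM$
denotes the orthogonal projection of $\cL$ onto $\cM^\perp$, and
$\det\cL=\det\cM\cdot\det(\cL/\cM)$.

We call $\cL$ {\em coarse} if $\det\cM\ge1$ for all sublattices $\cM$, and
{\em fine} if $\det\cM\ge\det\cL$ for all sublattices $\cM$. Equivalently, $\cL$ is
fine if all its quotients $\cL/\cM$ have determinant at most $1$. A coarse lattice
of determinant $1$ is called {\em stable}. A lattice has only finitely many
sublattices of bounded determinant, so it has one of least determinant.

\begin{lemma}\label{split}\hfill
\begin{itemize}
\item[(i)] A sublattice $\cM\subset\cL$ of least determinant is primitive and fine,
and $\cL/\cM$ is coarse.
\item[(ii)] If $\cM\subset\cL$ is primitive, and $\cM$ and $\cL/\cM$ are fine, then
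$\cL$ is fine.
\end{itemize}
\end{lemma}

\begin{proof}
The first two claims in (i) follow from minimality. So does the third, since a
sublattice $\cM'$ of $\cL/\cM$ has a preimage of determinant $\det\cM\cdot\det\cM'$.
For (ii), let $\pi$ be the projection onto $\cM^\perp$. As $\pi$ does not increase
volumes, each sublattice $\cM'\subset\cL$ satisfies
\[
\det\cM'\ge\det(\cM'\cap\cM)\det\pi(\cM')\ge\det\cM\cdot\det(\cL/\cM)=\det\cL\,.
\]
\qed
\end{proof}

Let $\mu(\cL)$ be the Euclidean covering radius of $\cL$ in its span. Rounding first
in the quotient and then in the sublattice gives
\begin{equation}\label{pyth}
\mu(\cL)^2\le\mu(\cM)^2+\mu(\cL/\cM)^2
\end{equation}
for primitive $\cM$. We will use the following known results.

\begin{proposition}\label{known}\hfill
\begin{itemize}
\item[(i)] {\rm(Canonical filtration; see \cite{Grayson} and \cite[Section 2]{RSD}.)}
Every nonzero lattice $\cL$ has a chain of primitive sublattices
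$\{{\ve 0}\}=\cM_0\subset\cdots\subset\cM_s=\cL$ such that each $\cM_j/\cM_{j-1}$ is
$\lambda_j$ times a stable lattice, with $0<\lambda_1<\cdots<\lambda_s$.
\item[(ii)] {\rm(\cite[Section 6]{RSD} and \cite{KL}.)} A stable lattice of rank $k$
has covering radius $O(\sqrt k)$.
\item[(iii)] {\rm(Borell \cite{Borell}.)} If $\xi$ is uniformly distributed on an
origin-symmetric convex body, then
$\Pr(|\xi_i|>t(\E\xi_i^2)^{1/2})\le2e^{-t/C_0}$ for all $i$ and $t>0$, where $C_0$ is
an absolute constant.
\end{itemize}
\end{proposition}

In \cite{RSD} the bound (ii) carries an additional factor, the largest isotropic
constant of a symmetric convex body of dimension at most $k$. By \cite{KL} this
factor is bounded. The next lemma follows the way the canonical filtration is used
in \cite{RSD,Dadush}.

\begin{lemma}\label{euclid}
If $\cL\subset\R^m$ is a fine lattice of rank $m$ and $A$ is an invertible
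$m\times m$ matrix, then $\mu(A\cL)^2\ll\sum_{i,j}A_{ij}^2$.
\end{lemma}

\begin{proof}
Take the canonical filtration of $A\cL$. List its numbers $\lambda_j$, each repeated
$\rk(\cM_j/\cM_{j-1})$ times, as $\ell_1\ge\cdots\ge\ell_m$, and put $\ell_{m+1}=0$.
By (\ref{pyth}) and Proposition \ref{known}\,(ii) we have
$\mu(A\cL)^2\ll\sum_i\ell_i^2$.

Let $\sigma_1\ge\cdots\ge\sigma_m$ be the singular values of $A$. If
$\ell_k>\ell_{k+1}$, then $\ell_1\cdots\ell_k$ is the determinant of a quotient of
$A\cL$ of rank $k$. This quotient is obtained from a quotient of $\cL$ by applying
$A$ and projecting orthogonally. As $\cL$ is fine,
$\ell_1\cdots\ell_k\le\sigma_1\cdots\sigma_k$. Using $x^2\ge1+2\log x$ and summation
by parts, we get
\[
\sum_i\sigma_i^2-\sum_i\ell_i^2\ge2\sum_i\ell_i^2\log\frac{\sigma_i}{\ell_i}
=2\sum_k(\ell_k^2-\ell_{k+1}^2)\log\frac{\sigma_1\cdots\sigma_k}{\ell_1\cdots\ell_k}\ge0\,.
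\]
Finally, $\sum_i\sigma_i^2=\sum_{i,j}A_{ij}^2$. \qed
\end{proof}

To pass from balls to boxes we optimise over Voronoi cells, in the spirit of
\cite{RSD}, and finish with a halving argument as in \cite{GMR}.

\begin{lemma}\label{finebox}
Let $\cL\subset\R^m$ be a fine lattice of rank $m$, and let $V$ be an invertible
matrix whose rows have Euclidean lengths $\rho_1,\ldots,\rho_m$. Then
\[
\prod_{i=1}^m[0,\beta\rho_i]+V\cL=\R^m\quad\text{for some }\beta\ll\log(2m)\,.
\]
\end{lemma}

\begin{proof}
Rescaling the coordinates, we may assume that all $\rho_i=1$. Let ${\ve t}$ be
uniformly distributed on $\R^m/V\cL$, and for ${\ve w}\in\R^m_{>0}$ put
\[
\Phi({\ve w})=\E\min_{{\ve y}\in V\cL}\sum_iw_i(t_i-y_i)^2 .
\]
Lemma \ref{euclid} with $A=\operatorname{diag}(\sqrt{w_i})\,V$ gives
$\Phi({\ve w})\ll\|{\ve w}\|_1$.

For fixed ${\ve w}$ the minimiser ${\ve y}$ is unique for almost all ${\ve t}$. The
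vector $\xi={\ve t}-{\ve y}$ is uniformly distributed on the Voronoi cell of $V\cL$
with respect to the form $\sum_iw_ix_i^2$. This cell is an origin-symmetric convex
body and a fundamental domain. The minimum above is locally Lipschitz in ${\ve w}$,
uniformly in ${\ve t}$. Hence, by dominated convergence, the derivative of $\Phi$ at
${\ve w}$ in a direction ${\ve \eta}$ is $\sum_i\eta_i\E\xi_i^2$.

Choose ${\ve w}={\ve u}+{\ve 1}/m$ to maximise $\Phi$ subject to
${\ve u}\ge{\ve 0}$ and $\|{\ve u}\|_1=1$. The derivative in each direction
${\ve e}_i-{\ve u}$ is nonpositive, so
\[
\E\xi_i^2\le\sum_ju_j\E\xi_j^2\le\Phi({\ve w})\ll1\qquad(1\le i\le m)\,.
\]
By Proposition \ref{known}\,(iii) there is $s\ll\log(2m)$ with
$\Pr(\|\xi\|_\infty\le s)>1/2$. So the image $K$ of $[-s,s]^m$ in the torus
$\R^m/V\cL$ has Haar measure greater than $1/2$. Then $K$ meets ${\ve t}-K$ for every
${\ve t}$, that is, $K+K$ is the whole torus. We may therefore take $\beta=4s$. \qed
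\end{proof}

Any improvement of $\beta$ carries over to Theorems \ref{main} and \ref{box}. For
recent work on covering radius estimates of this kind, which we do not use, see
Letwin, Reis and Rothvoss \cite{LRR}.

\section{Proof of Proposition \ref{single}}

Let ${\ve v}=(b/a_j){\ve e}_j$ be a vertex and let ${\ve c}={\ve 1}-2{\ve e}_j$. Every
${\ve x}\in P({\ve a},b)$ has $x_j\le v_j$, so
$\|{\ve x}-{\ve v}\|_1={\ve c}^T({\ve x}-{\ve v})$. Hence some feasible lattice point
lies at $\ell_1$-distance $IG({\ve c},{\ve a},b)\le n\gamma({\ve a},b)$ from ${\ve v}$.

For the second claim take primes $n<k_1<\cdots<k_{n-1}$ with $k_{n-1}/k_1$ close to
$1$. Put $b=k_1\cdots k_{n-1}$, $a_i=b/k_i$ for $i<n$, and $a_n=b+1$. A feasible
lattice point has $z_n=0$ and $k_i\mid z_i$ for $i<n$. So the feasible lattice points
are the $n-1$ vertices $k_i{\ve e}_i$. The remaining vertex is at distance at least
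$k_1$ from each of them and at distance $k_{n-1}/(n-1)$ from their barycentre. The
claim follows from Lemma \ref{hull}.

\section{Proof of Theorem \ref{main}}

If all entries of ${\ve a}$ have the same sign, part (i) follows from Theorem
\ref{bounded}. Suppose that both signs occur. Then ${\ve a}^\perp$ contains a positive
integer vector, so $P({\ve a},b)$ contains a lattice point for every $b\in\Z$. We call
such a point a {\em representation} of $b$. Let $J$ be the set of integers in
$[\min_ia_i,\max_ia_i]$.

\begin{lemma}\label{window}
Let ${\ve a}$ satisfy (\ref{cond}) and have entries of both signs, and let $R\ge1$.
\begin{itemize}
\item[(i)] For each $b\in J$ there is ${\ve y}\in P_I({\ve a},b)$ with
${\ve y}\le(G({\ve a})+1){\ve 1}$.
\item[(ii)] If each $b\in J$ has a representation ${\ve z}\le R{\ve 1}$, then
$D({\ve a})\le R$.
\item[(iii)] If for each $b\in J$ there is ${\ve y}\in P_I({\ve a},b)$ with
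${\ve y}\le R{\ve 1}$, then $G({\ve a})\le R$.
\end{itemize}
\end{lemma}

\begin{proof}
For $b\in J$ the polyhedron has a vertex of norm at most $1$, so (i) follows from
Lemma \ref{hull}. Now let $b$ be arbitrary, let ${\ve v}=(b/a_j){\ve e}_j$ be a vertex
and put $t=\lfloor b/a_j\rfloor\ge0$. Then $b-ta_j\in J$. Adding $t{\ve e}_j$ to the
point given for $b-ta_j$ yields a point within distance $R$ of ${\ve v}$. This proves
(ii) and, by Lemma \ref{hull}, also (iii). \qed
\end{proof}

To prove part (i), write $G=G({\ve a})$. Replacing ${\ve a}$ by $-{\ve a}$ if necessary
and reordering, we may assume that the positive entries are $a_1\le\cdots\le a_s$ and
that
\[
N:=\sum_{i>s}|a_i|\le a_1+\cdots+a_s\,.
\]

We first represent all residues modulo $N$. An integer $b\in(-N,0]$ is the sum of an
element of $J$ and some of the negative entries, each taken at most once. By Lemma
\ref{window}\,(i), $b$ therefore has a random representation with mean at most
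$(G+2){\ve 1}$. Choosing $b$ uniformly from $(-N,0]$, we obtain a random vector $X$
that is uniform modulo
\[
\Lambda=\{{\ve x}\in\Z^n:{\ve a}^T{\ve x}\equiv0\bmod N\}\,.
\]
Its mean satisfies ${\ve p}\le(G+2){\ve 1}$ and ${\ve a}^T{\ve p}\le0$. With
$c_i=|a_i|$, these two inequalities give ${\ve c}^T{\ve p}\le2(G+2)N$. By Theorem
\ref{box} there is an integer $R$ with
\[
2(G+1)\le R\ll(G+1)\log^{5/2}n
\]
such that each residue modulo $N$ has the form ${\ve a}^T{\ve z}$ with
\begin{equation}\label{residues}
{\ve z}\in\Z^n,\qquad{\ve 0}\le{\ve z}\le R{\ve 1},\qquad|{\ve a}^T{\ve z}|\le RN\,.
\end{equation}

Next we represent an interval. Let $b$ be an integer in $[-2RN,-RN]$, and choose
${\ve z}$ as in (\ref{residues}) with ${\ve a}^T{\ve z}\equiv b\bmod N$. Then
$t=({\ve a}^T{\ve z}-b)/N$ is an integer in $[0,3R]$. Adding $t$ to each $z_i$ with
$i>s$ gives a representation of $b$ whose first $s$ coordinates are at most $R$ and
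whose other coordinates are at most $4R$.

It remains to extend this interval to the right. We claim that
\begin{equation}\label{nogap}
a_{i+1}\le1+R(N+a_1+\cdots+a_i)\qquad(0\le i<s)\,.
\end{equation}
Let ${\ve z}$ represent $b=\lfloor a_{i+1}/2\rfloor\in J$. If
$z_{i+1}=\cdots=z_s=0$, then $\sum_{k\le i}a_kz_k\ge b$. Otherwise
$\sum_{k>s}|a_k|z_k\ge a_{i+1}-b\ge b$. Hence the inequality
\[
b\le\sum_{k\le i}a_kx_k+\sum_{k>s}|a_k|x_k
\]
holds on $P_I({\ve a},b)$. By Lemma \ref{window}\,(i) we get
$b\le(G+1)(a_1+\cdots+a_i+N)$, and (\ref{nogap}) follows.

Now allow up to $2R$ further copies of $a_1$, then of $a_2$, and so on. Suppose that
after $i$ stages all integers in
\[
J_i=[-2RN,\,-RN+2R(a_1+\cdots+a_i)]
\]
are represented; this is true for $i=0$. By (\ref{nogap}), $J_i$ contains at least
$a_{i+1}$ integers. So its translates by $0,a_{i+1},\ldots,2Ra_{i+1}$ contain all
integers in $J_{i+1}$. Since $a_1+\cdots+a_s\ge N$, we have $J\subset J_s$. All
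coordinates used are at most $4R$, and Lemma \ref{window}\,(ii) gives
$D({\ve a})\le4R$. This proves part (i).

\medskip
To prove part (ii), let $k\ge2$ be the largest integer with $2^k+2k+2\le n$, so that
$k=\log_2n-O(1)$. Put $Q=q2^k+1$. The entries of ${\ve a}$ are the numbers
\[
a_{\ve u}=\sum_{j=1}^ku_jQ^{j-1}\quad({\ve u}\in\{-1,1\}^k),\qquad
\pm1,\ \pm Q,\ \ldots,\ \pm Q^k,
\]
together with enough further copies of $Q^k$ to reach dimension $n$. Then
(\ref{cond}) holds and $J=[-Q^k,Q^k]\cap\Z$.

We first bound $G({\ve a})$. The number $h=(Q-1)/2=q2^{k-1}$ is even. Let $\beta$ be
uniform on the integers of absolute value at most $(Q^k-1)/2$. Then
$\beta=\sum_jt_jQ^{j-1}$ with independent digits $t_j$, uniform on
$\{-h,\ldots,h\}$. Round each $t_j$ towards zero to an even number $t_j'$. Form a
$k\times h$ matrix whose $j$th row is a uniformly random sequence of signs with sum
$t_j'$, the rows being chosen independently. By symmetry and independence, each
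column is uniform on $\{-1,1\}^k$. Take one copy of $a_{\ve u}$ for each column
${\ve u}$, and one copy of $(t_j-t_j')Q^{j-1}$ for each odd digit. This represents
$\beta$. The expected multiplicity of each $a_{\ve u}$ is $h/2^k=q/2$, and that of
each $\pm Q^{j-1}$ is at most $1/2$.

Given $b\in J$, let $\beta'$ be the integer in the same range as $\beta$ with
$\beta+\beta'\equiv b\bmod Q^k$. Then $\beta'$ is also uniform, and
$b-\beta-\beta'\in\{0,\pm Q^k\}$. Adding the representations of these three numbers
gives a random representation of $b$ with mean at most $q{\ve 1}$. By Lemma
\ref{window}\,(iii) we have $G({\ve a})\le q$.

Now take $b=(Q^k-1)/2$ and a vertex supported on an entry $Q^k$. Let ${\ve z}$ be a
representation of $b$ at distance $R$ from this vertex. Collecting powers of $Q$, we
find
\[
\sum_{j=1}^ks_jQ^{j-1}\equiv b\bmod Q^k,\qquad
{\ve s}=\sum_{\ve u}z_{\ve u}{\ve u}+{\ve f}\in\Z^k,
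\]
where $0\le z_{\ve u}\le R$ and $\|{\ve f}\|_\infty\le R$. For any unit vector
${\ve \theta}$, the numbers ${\ve \theta}^T{\ve u}$ have mean $0$ and mean square $1$.
Hence
\[
\sum_{\ve u}z_{\ve u}{\ve \theta}^T{\ve u}
=\sum_{\ve u}(z_{\ve u}-R/2){\ve \theta}^T{\ve u}\le2^{k-1}R\,,
\]
and so $|{\ve s}|\le(2^{k-1}+\sqrt k)R$.

On the other hand, $b\equiv(Q^j-1)/2\bmod Q^j$ for $1\le j\le k$. Therefore
\[
\Big|\sum_{i\le j}s_iQ^{i-j}\Big|\ge\frac{Q^j-1}{2Q^{j-1}}\ge h\qquad(1\le j\le k)\,.
\]
The linear map ${\ve s}\mapsto(\sum_{i\le j}s_iQ^{i-j})_j$ has Euclidean operator norm
at most $1+Q^{-1}+Q^{-2}+\cdots=Q/(Q-1)$. Thus $|{\ve s}|\ge(1-1/Q)h\sqrt k$, and
\[
D({\ve a})\ge\Big(1-\frac1Q\Big)\frac{2^{k-1}}{2^{k-1}+\sqrt k}\;q\sqrt k\,.
\]
This proves part (ii).

\section{Proof of Theorem \ref{bounded}}

Write $g=g({\ve a})$ and $\kappa=\kappa({\ve a})$; here $g=-1$ if $a_1=1$. The number
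$g+a_1$ is representable, and all its representations have $z_1=0$. Hence
\[
IG(-{\ve e}_1,{\ve a},g+a_1)=(g+a_1)/a_1\,.
\]
Next fix $i<n$, and let $b$ be the largest multiple of $a_1$ that is smaller than
$a_{i+1}$. Its representations use only the first $i$ entries. For
${\ve c}=(a_1,\ldots,a_i,0,\ldots,0)^T$ we get
$IG({\ve c},{\ve a},b)=b\ge a_{i+1}-a_1$. This proves $\kappa\le G({\ve a})$.

For the upper bound, consider a representable $b$ and a vertex $(b/a_j){\ve e}_j$.
Write $b=b'+ta_j$ with $b'$ representable and $t\in\Z_{\ge0}$ as large as possible.
Then $b'\le g+a_j$, so $b'/a_j\le\max\{1,\kappa\}$. It is enough to find a
representation ${\ve z}$ of $b'$ with $\|{\ve z}\|_\infty\le2\kappa+1$, because
${\ve z}+t{\ve e}_j$ is then within $2\kappa+1$ of the vertex.

Every representation of a number not exceeding $g+a_1$ has coordinates at most
$\kappa$. So we may assume that $0\le b'-g-1<a_j$. Put $M=\lceil\kappa\rceil$ and
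$\ell_i=a_1+M(a_1+\cdots+a_i)$. By the definition of $\kappa$ we have
$a_{i+1}\le\ell_i$ for $0\le i<n$. Induction on $i$ now shows that every integer in
$[0,\ell_i)$ has the form $e+a_1x_1+\cdots+a_ix_i$ with integers $0\le e<a_1$ and
$0\le x_1,\ldots,x_i\le M$. As $a_j\le\ell_{n-1}$, we obtain
\[
b'=(g+1+e)+{\ve a}^T{\ve x},\qquad{\ve 0}\le{\ve x}\le M{\ve 1}\,.
\]
The number $g+1+e$ lies in $(g,g+a_1]$, so it has a representation with coordinates at
most $\kappa$. Since $M+\kappa\le2\kappa+1$, part (i) follows.

For part (ii) take ${\ve a}=(3,3k+1,3k+2)^T$. Then $g=3k-1$ and $\kappa=k+2/3$. The
only representation of $6k$ is $2k{\ve e}_1$, so $IG({\ve e}_1,{\ve a},6k)=2k$.

\section{Proof of Theorem \ref{box}}

Put $\Gamma=\Z^n/\Lambda$. If $\Gamma$ is trivial, take ${\ve r}={\ve 0}$. Otherwise
$X\neq{\ve 0}$ with probability at least $1/2$, so
\[
h:=\|{\ve p}\|_1\ge1/2\,.
\]
For $F\subset\{1,\ldots,n\}$ write $p(F)=\sum_{i\in F}p_i$. We will use that at most
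$(n+1)^t$ vectors in $\Z^n_{\ge0}$ have coordinate sum at most $t$.

For $T\subset\{1,\ldots,n\}$ we regard $\R^T$ as a coordinate subspace and put
$\Lambda_T=\Lambda\cap\Z^T$. We call $T$ {\em generating} if $\Z^T+\Lambda=\Z^n$. In
view of Lemma \ref{finebox}, we look for a generating set $T$ and a matrix $V$ with
short rows such that $V^{-1}\Lambda_T$ is fine.

A {\em preframe} consists of a generating set $T$, an invertible $T\times T$ matrix
$V$ and a primitive sublattice $\cM$ of $\cL=V^{-1}\Lambda_T$, subject to two
conditions:
\begin{itemize}
\item[(a)] $\cM$ is fine;
\item[(b)] if $\pi$ is the orthogonal projection of $\R^T$ onto $W=\cM^\perp$, then
the vectors ${\ve u}_i=\pi V^{-1}{\ve e}_i$, $i\in T$, have length at most $1/16$.
\end{itemize}
We write $L=\cL/\cM$ and $k=\dim W$, and define the {\em potential}
\[
\Psi=\log(4^k\det L)\,.
\]
Let $\rho_i$ be the length of row $i$ of $V$, with $\rho_i=0$ for $i\notin T$. A
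{\em frame} is a preframe for which $L$ is coarse. For a frame we have
$\Psi\ge k\log4$, and $\Psi=0$ holds only if $k=0$, in which case $\cL$ is fine.

A preframe can be {\em reduced} to a frame as follows. Choose a sublattice
$M\subset L$ of least determinant, and replace $\cM$ by the preimage of $M$ in $\cL$.
By Lemma \ref{split} the new $\cM$ is fine and the new $L$ is coarse. The vectors
${\ve u}_i$ are projected orthogonally onto $M^\perp$, so (b) persists. The matrix $V$
is unchanged, and
\begin{equation}\label{reduce}
\Psi_{\rm new}=\Psi-\log(4^{\rk M}\det M)\,.
\end{equation}

For a frame we also define ${\ve u}_i$ when $i\notin T$. The vectors
$\pi V^{-1}{\ve z}$ with ${\ve z}\in\Z^T$ and ${\ve e}_i-{\ve z}\in\Lambda$ form a coset
of $L$, and we let ${\ve u}_i$ be a shortest vector in this coset. Let
$L_1=\pi V^{-1}\Z^T$, a lattice containing $L$ with finite index. The map
${\ve x}\mapsto\sum_ix_i{\ve u}_i$ sends $\Lambda$ into $L$, and so induces a
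surjective homomorphism $\Gamma\to L_1/L$.

The first lemma says that a large potential forces many of the ${\ve u}_i$ to be long.
The second says that a long ${\ve u}_i$ allows the potential to be lowered.

\begin{lemma}\label{count}
Every frame satisfies
\[
\Psi\ll\log n\sum_{i=1}^np_i\min\Big\{1,\frac{|{\ve u}_i|}{\sqrt{\log n}}\Big\}.
\]
\end{lemma}

\begin{proof}
We may assume that $k\ge1$, and we ignore the indices with ${\ve u}_i={\ve 0}$. Put
$\theta=\sqrt{\log n}$ and $\ell_i=\max\{1,\theta/|{\ve u}_i|\}$. The sum in the lemma
is $\omega=\sum_ip_i/\ell_i$.

Given $X$, round the numbers $X_i/\ell_i$ independently to neighbouring integers
$\xi_i\ge0$, preserving their means. Let
\[
Y=\sum_iX_i{\ve u}_i,\qquad Y'=\sum_i\xi_i\ell_i{\ve u}_i\,.
\]
If $\ell_i=1$, then $\xi_i=X_i$. Otherwise $\ell_i|{\ve u}_i|=\theta$, and the
conditional variance of $\xi_i$ is at most $X_i/\ell_i$. Hence
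\[
\E\sum_i\xi_i=\omega,\qquad\E|Y-Y'|^2\le\theta^2\omega\,.
\]
By Markov's inequality, with probability at least $1/2$ we have both
$\sum_i\xi_i\le4\omega$ and $|Y-Y'|\le\tau:=2\theta\sqrt\omega$. In that event $Y$ lies
in one of at most $(n+1)^{4\omega}$ fixed balls of radius $\tau$ in $W$.

The class of $Y$ in $L_1/L$ is uniform. So $Y$ takes each value in $L_1$ with
probability at most $\det L_1/\det L$. By (b), $L_1$ contains $k$ linearly independent
vectors of length at most $1/16$, and thus $\mu(L_1)\le\sqrt k/32$ by (\ref{pyth}).
The Voronoi cells of the points of $L_1$ in a ball of radius $\tau$ therefore lie in a
ball of radius $t=\tau+\sqrt k/32$. The volume of the latter is at most
\[
e^{16\pi t^2}\int_We^{-16\pi|{\ve x}|^2}\,{\rm d}{\ve x}=4^{-k}e^{16\pi t^2}.
\]
Consequently, $Y$ lies in a given ball of radius $\tau$ with probability at most
$e^{-\Psi+16\pi t^2}$. Since $t^2\le8\theta^2\omega+k/512$, we obtain
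\[
\frac12\le(n+1)^{4\omega}\exp\Big(-\Psi+128\pi\,\omega\log n+\frac{\pi k}{32}\Big).
\]
Finally, $\log2+\pi k/32\le0.6\,k\log4\le0.6\,\Psi$. Hence $\Psi\ll\omega\log n$. \qed
\end{proof}

\begin{lemma}\label{move}
Given a frame and an index $i$, there is a frame with generating set $T\cup\{i\}$ in
which $\rho_i$ has grown by at most $17$, all other $\rho_j$ are unchanged, and the
potential has decreased by at least $\min\{1,|{\ve u}_i|\}/34$.
\end{lemma}

\begin{proof}
Suppose first that $i\in T$. If ${\ve u}_i={\ve 0}$, keep the frame. Otherwise put
${\ve w}={\ve u}_i/|{\ve u}_i|\in W$, and replace $V$ by
\[
V+{\ve e}_i{\ve w}^T=VS,\qquad S={\rm Id}+(V^{-1}{\ve e}_i){\ve w}^T .
\]
Only row $i$ changes, and $\rho_i$ grows by at most $1$. We have
$\det S=1+|{\ve u}_i|$, and $S$ fixes $W^\perp$ pointwise. So $\cM$ is a primitive
sublattice of the new lattice $S^{-1}\cL$.

Moreover, $\pi S=({\rm Id}+{\ve u}_i{\ve w}^T)\pi$. Thus $\pi S^{-1}=A\pi$, where
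$A:W\to W$ multiplies ${\ve w}$ by $1/(1+|{\ve u}_i|)$ and fixes the vectors orthogonal
to ${\ve w}$. Hence $L$ becomes $AL$ and each ${\ve u}_j$, $j\in T$, becomes
$A{\ve u}_j$. We have obtained a preframe whose potential is smaller by
$\log(1+|{\ve u}_i|)\ge|{\ve u}_i|/2$. As $L$ is coarse, every sublattice of $AL$ has
determinant at least $1/(1+|{\ve u}_i|)>1/4$. By (\ref{reduce}), reduction does not
increase the potential. So in this case the decrease is at least $|{\ve u}_i|/2$.

Now suppose that $i\notin T$. Adjoin $i$ to $T$, and extend $V$ by the diagonal entry
$16$, with zeros elsewhere in the new row and column. Keep $\cM$. Then $W$ becomes
$W\times\R$, and $L$ becomes
\[
L'=L\oplus\Z\,(-{\ve u}_i,1/16)\,.
\]
The vector attached to $i$ is now $({\ve 0},1/16)$. We have a preframe with potential
$\Psi-\log4$. Reduce it, using a sublattice $M\subset L'$. By (\ref{reduce}), the total
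decrease of the potential is
\[
\delta=\log(4^{1+\rk M}\det M)\,.
\]
If $M\subset L$, then $\delta\ge\log4$. Otherwise the last coordinates of the vectors
in $M$ form a group $(j/16)\Z$ with an integer $j\ge1$. Then
$\det M\ge\det(M\cap L)\,j/16\ge j/16$, and
\[
\delta\ge\log(4^{\rk M-1}j)\ge0\,.
\]
Hence $\delta\ge\log2$, and we are done, unless $\rk M=j=1$.

In the remaining case $M=\Z({\ve x},1/16)$ with ${\ve x}\in-{\ve u}_i+L$, so
$|{\ve x}|\ge|{\ve u}_i|$. After the reduction, the vector attached to $i$ is the
projection of $({\ve 0},1/16)$ orthogonal to $({\ve x},1/16)$. Its length is
\[
\frac{|{\ve x}|}{\sqrt{1+256|{\ve x}|^2}}\ge\frac{|{\ve x}|}{1+16|{\ve x}|}
\ge\frac{\min\{1,|{\ve u}_i|\}}{17}\,.
\]
Applying the first case to the new frame completes the proof. \qed
\end{proof}

We call the operation of Lemma \ref{move} the {\em move at $i$}. Some moves will be
chosen greedily, and the next lemma bounds their cost. An index is {\em cheapest} in
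$F$ if it minimises $c_i$ over $F$.

\begin{lemma}\label{greedy}
For $1\le j\le s$ let $i_j$ be a cheapest index in a set $F_j$ with
$p(F_j)\ge j/\alpha$, where $\alpha>0$. Then
$\sum_jc_{i_j}\le\alpha\,{\ve c}^T{\ve p}$.
\end{lemma}

\begin{proof}
Let $t>0$. If $c_{i_j}\ge t$, then $F_j\subset\{i:c_i\ge t\}$, and so
$j\le\alpha\,p(\{i:c_i\ge t\})$. Hence there are at most $\alpha\,p(\{i:c_i\ge t\})$
such $j$. Now integrate over $t$. \qed
\end{proof}

We can now construct the required frame.

\paragraph{The initial frame.}
Start with $T=\{i:p_i\ge1\}$. While the image $H$ of $\Z^T$ in $\Gamma$ is a proper
subgroup, let $F$ be the set of indices $i$ for which the class of ${\ve e}_i$ is not
in $H$, and add a cheapest index of $F$ to $T$.

The class of $X$ in $\Gamma/H$ is uniform and depends only on the $X_i$ with $i\in F$.
These have sum at most $4p(F)$ with probability at least $3/4$. Hence
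$\frac34[\Gamma:H]\le(n+1)^{4p(F)}$. At the $j$th step from the end we have
$[\Gamma:H]\ge2^j$, and so $j\ll p(F)\log n$. By Lemma \ref{greedy}, the added indices
have total cost $O({\ve c}^T{\ve p}\log n)$.

For the resulting generating set $T$, let $V$ be diagonal with entries
$16\max\{1,p_i\}$, take $\cM=\{{\ve 0}\}$, and reduce. The row lengths of this frame
satisfy
\begin{equation}\label{initial}
\rho_i\le16(p_i+1),\qquad\sum_ic_i\rho_i\ll{\ve c}^T{\ve p}\log n\,.
\end{equation}
If $p_i\ge1$, then $p_i|{\ve u}_i|\le1/16$. So each term of the sum in Lemma
\ref{count} is at most $1$, and the initial potential is $O(n\log n)$.

\paragraph{The process.}
For a frame let $F=\{i:|{\ve u}_i|>1\}$. By (b), $F$ is disjoint from $T$. Lemma
\ref{count} gives an absolute constant $C_1\ge1$ with
\begin{equation}\label{twoterms}
\Psi\le C_1\,p(F)\log n+C_1\sqrt{\log n}\,\sum_ip_i\min\{1,|{\ve u}_i|\}\,.
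\end{equation}
As long as $\Psi>0$, we take one of the following steps.
\begin{itemize}
\item[(A)] If $p(F)\ge\Psi/(2C_1\log n)$, make the move at a cheapest index of $F$.
\item[(B)] Otherwise make the move at a random index, equal to $i$ with probability
$p_i/h$ and independent of the past.
\end{itemize}
The potential never increases and remains nonnegative.

An index is used in at most one step (A), since afterwards it belongs to $T$. Each step
(A) lowers $\Psi$ by at least $1/34$. So the $j$th step (A) from the end starts with
$\Psi\ge j/34$ and $p(F)\ge j/(68C_1\log n)$. By Lemma \ref{greedy}, whatever the
random choices are, the indices used in steps (A) have total cost
$O({\ve c}^T{\ve p}\log n)$.

In a step (B) the second term in (\ref{twoterms}) is at least $\Psi/2$. By Lemma
\ref{move} the expected decrease of the potential is at least $\eta\Psi$, where
\[
\eta=\frac1{68\,C_1h\sqrt{\log n}}<1\,.
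\]
Let $\Psi_t$ be the potential just before the $(t+1)$st step (B), and let $\Psi_t=0$ if
the process stops earlier. Then $\E\Psi_t\ll e^{-\eta t}n\log n$. Hence
$\E\Psi_s\le1/10$ for
\[
s=\lceil C_2h\log^{3/2}n\rceil\,,
\]
where $C_2$ is a sufficiently large absolute constant. A positive potential exceeds
$1$. So with probability at least $9/10$ the process stops after at most $s$ steps (B).

Draw the $s$ random indices in advance, and let $\nu_i$ count the occurrences of $i$.
Then $\nu_i$ is binomial with mean $\lambda p_i$, where $\lambda=s/h\ll\log^{3/2}n$
because $h\ge1/2$. By Markov's inequality,
\[
\sum_ic_i\nu_i\le10\lambda\,{\ve c}^T{\ve p}
\]
with probability at least $9/10$. Since $\E e^{\nu_i}\le e^{2\lambda p_i}$, we also
have
\[
\nu_i\le2\lambda p_i+\log(10n)\qquad(1\le i\le n)
\]
with probability at least $9/10$. Fix an outcome in which all three events occur.

\paragraph{The box.}
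The final frame has $\Psi=0$, so $V^{-1}\Lambda_T$ is fine. Each move at $i$ has added
at most $17$ to $\rho_i$. Together with (\ref{initial}), the bounds above give
\[
\rho_i\ll(p_i+1)\log^{3/2}n,\qquad\sum_ic_i\rho_i\ll{\ve c}^T{\ve p}\,\log^{3/2}n\,.
\]
By Lemma \ref{finebox}, $\prod_{i\in T}[0,\beta\rho_i]+\Lambda_T=\R^T$ for some
$\beta\ll\log n$. Put $r_i=\lfloor\beta\rho_i\rfloor$ for all $i$. As
$\Lambda_T\subset\Z^T$, every point of $\Z^T$ is congruent modulo $\Lambda_T$ to an
integer point of $B({\ve r})$. Since $T$ is generating, $B({\ve r})+\Lambda$ covers
$\Z^n$. This completes the proof of Theorem \ref{box}.

\section{Proofs of Corollaries \ref{simplex} and \ref{group}}

For Corollary \ref{simplex}\,(i), choose a point of $hS^n$ in each class of
$\Z^n/\Lambda$, and let $X$ be uniform on these points. Then $\|{\ve p}\|_1\le h$.
Apply Theorem \ref{box} with ${\ve c}={\ve 1}$ and take $h'=\|{\ve r}\|_1$.

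For part (ii) let
$\Lambda=\{{\ve x}\in\Z^n:x_1+2x_2+\cdots+nx_n\equiv0\bmod n+1\}$. The points
${\ve 0},{\ve e}_1,\ldots,{\ve e}_n$ represent all classes. A covering box must have
\[
n+1\le\prod_i(r_i+1)\le2^{\|{\ve r}\|_1}\le2^{h'}.
\]

In Corollary \ref{group} the first inequality is immediate. For ${\ve y}\in\Z^n$ let
$K_{\ve y}$ be the convex hull of $({\ve y}+\Lambda)\cap\Z^n_{\ge0}$. This is a rational
polyhedron contained in $\R^n_{\ge0}$, with recession cone $\R^n_{\ge0}$. By linear
programming duality,
\[
\min_{{\ve x}\in K_{\ve y}}\|{\ve x}\|_\infty
=\max_{{\ve l}\in\Q^n_{\ge0},\,\|{\ve l}\|_1=1}\ \min_{{\ve x}\in K_{\ve y}}{\ve l}^T{\ve x}
\le G(\Lambda)\,.
\]
So each class has a random nonnegative representative with mean at most
$G(\Lambda){\ve 1}$. Choose the class uniformly and apply Theorem \ref{box} with
${\ve c}={\ve 0}$.

\end{document}
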